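# Learning from Robust Feature Sets: A Square-Root Threshold at Linear Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(\alpha,\beta)$-$k$-feature set consists of $k$ thresholded features on which examples of different classes differ at least $\alpha$ times and examples of the same class agree at least $\beta$ times. Such sets are sought in order to classify new samples despite measurement errors. We study when this is possible in the PAC model. There are two classes and $n$ real features, the relevant features and thresholds are unknown, and each example may have $e<\alpha/2$ wrong entries among the relevant ones. Let $s=k-\alpha-\max\{\alpha,\beta\}+2e$. If $\alpha-2e$ is at least a fixed fraction of $k$, we prove a dichotomy: polynomial time suffices when $s\le O(\sqrt k)$, and otherwise no polynomial number of examples suffices, whatever the running time. For arbitrary parameters we give an explicit quantity $\rho$ such that, at constant accuracy, time $n^{O(1+\rho)}$ is sufficient and $2^{\Omega(\rho)}$ examples are necessary. No complexity assumption is used. The main step shows that the two classes, errors included, are separated by a polynomial of degree $O(1+\rho)$.

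## 1 Introduction

Feature selection on gene-expression data is usually a step towards diagnosis. A laboratory measures thousands of genes in samples from two groups of patients, keeps a few of the genes, and fixes a threshold for each. The resulting binary profile is meant to reveal the group of the next patient, even if some measurements are wrong. Cotta, Sloper and Moscato [1] proposed to obtain this robustness from redundancy. Their two problems, selecting features and selecting thresholds, combine as follows.

$(\alpha,\beta)$-$k$-FEATURE SET WITH THRESHOLDS

- **Input:** $m$ examples in $\mathbb R^n$, each labelled with one of two classes, and integers $k,\alpha,\beta$.
- **Question:** Can one choose at most $k$ features, and a threshold for each, so that the binary profiles differ in at least $\alpha$ places for examples of different classes and agree in at least $\beta$ places for examples of the same class?

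The problem is $NP$-hard [2] and $W[2]$-hard in $k$ [3], already for binary data with $(\alpha,\beta)=(1,0)$. Choosing the thresholds alone is $NP$-complete [1]. It has therefore been attacked with heuristics [1,4].

These results leave open whether redundancy serves its purpose. If a population has such a feature set, can new members be classified from a reasonable number of examples? How many errors can be absorbed? Must the hard selection problem be solved first?

We show that the answers depend on the *slack*

$$s=k-\alpha-\max\{\alpha,\beta\}+2e, \tag{1}$$

where $e$ bounds the number of errors in a profile. Suppose that the redundancy left after the errors is linear, that is, $\alpha-2e\ge\gamma k$ for a constant $\gamma>0$. Then a classifier can be learned in polynomial time if $s\le O(\sqrt k)$, without finding the feature set. For any larger order of growth, even unlimited computation needs superpolynomially many examples. In this regime the number of errors that can be absorbed is

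$$\tfrac12\bigl(\alpha+\max\{\alpha,\beta\}-k\bigr)+O(\sqrt k).$$

This can be far below the value $\alpha/2$ suggested by the distance between the classes. For instance, $\alpha=\beta=k/2$ permits polynomial-time learning from error-free data, whereas $\alpha=\beta=0.49k$ requires $2^{\Omega(k)}$ examples.

Section 2 gives the model and the result for all parameter values. Section 3 proves a separation theorem, Sect. 4 turns it into an algorithm, and Sect. 5 proves the lower bounds.

## 2 The $(\alpha,\beta,e)$-$k$-Signature Learning Problem

Throughout, the parameters are integers with $n\ge k\ge2$, $0\le\beta\le k$ and $0\le 2e<\alpha\le k$. Logarithms are binary, and implicit constants are absolute unless stated otherwise.

Let $Q=\{-1,1\}^k$, with Hamming distance $d$, so that $x\cdot z=k-2d(x,z)$. Sets $A,B\subseteq Q$ form an *$(\alpha,\beta)$-pair* if both have diameter at most $k-\beta$ and $d(a,b)\ge\alpha$ for all $a\in A$, $b\in B$. We write $A^e$ for the set of points within distance $e$ of $A$.

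A *signature* is a map $\varphi:\mathbb R^n\to Q$ given by $k$ distinct features and $k$ thresholds. A coordinate of $\varphi(x)$ is $1$ exactly when the corresponding feature exceeds its threshold. Infinite thresholds are allowed, so smaller feature sets are included.

A distribution $P$ of examples $(x,y)\in\mathbb R^n\times\{-1,1\}$ is *admissible* if there are a signature $\varphi$ and an $(\alpha,\beta)$-pair $(A,B)$ such that, almost surely, $\varphi(x)\in A^e$ when $y=1$ and $\varphi(x)\in B^e$ when $y=-1$. The errors may depend arbitrarily on the example and its class. Nothing is assumed about the other $n-k$ features. Training and test examples both come from $P$, as usual in the PAC model [5].

$(\alpha,\beta,e)$-$k$-SIGNATURE LEARNING

- **Input:** The parameters, numbers $\varepsilon,\delta\in(0,1)$, and independent examples from an unknown admissible distribution $P$.
- **Task:** With probability at least $1-\delta$, output a classifier whose error under $P$ is at most $\varepsilon$.

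Put $\alpha_0=\alpha-2e$ and $k_0=k-2e$. From (1),

$$\alpha_0+s=k-\max\{\alpha,\beta\},\qquad 2\alpha_0+s\le k_0. \tag{2}$$

Define $\rho=0$ if $s\le0$, and otherwise

$$\rho=\min\Bigl\{s,\ \frac{k_0s^2}{\alpha_0^2}\Bigr\}.$$

Finally, let $\lambda=\max\{\rho,\ (s/\sqrt k)\log k\}$ if $s\ge128\sqrt k$, and $\lambda=\rho$ otherwise. Running time counts arithmetic operations and comparisons.

**Theorem 1.** *There is a constant $c>0$ such that the following hold for all parameter values.*

*(a) SIGNATURE LEARNING can be solved with $k^{O(1+\rho)}(\varepsilon^{-1}\log(n/\delta))^2$ examples, in time $n^{O(1+\rho)}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta))$.*

*(b) For $\varepsilon=\delta=1/10$, every learner needs at least $2^{c\lambda-3}$ examples. This holds even for binary data and $n=k$.*

Part (a) is proved in Sect. 4 and part (b) in Sect. 5. The dichotomy follows from them.

**Corollary 1.** *Fix $\gamma>0$ and any family of tuples $(k,\alpha,\beta,e)$ with $\alpha-2e\ge\gamma k$. The following are equivalent, with constants uniform over the family and over $n\ge k$.*

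1. *There is a constant $C$ such that $s\le C\sqrt k$.*
2. *SIGNATURE LEARNING can be solved in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*
3. *For $\varepsilon=\delta=1/10$, it can be solved with a number of examples polynomial in $n$.*

*Proof.* Condition 1 gives $\rho\le C^2/\gamma^2$, so Theorem 1(a) gives condition 2. Clearly 2 implies 3. If $s\ge128\sqrt k$ and $n=k$, Theorem 1(b) requires at least $k^{cs/\sqrt k}/8$ examples. Hence 3 implies 1. $\square$

Small slack does not make the selection problem easy. Given a $(1,0)$-$k$ instance, add $k$ copies of the class label as features and ask for a $(k+1,k)$-$2k$-feature set. With $e=0$ the slack is $-2$. A solution of the old instance extends by taking all the copies. Conversely, if a new solution uses $g$ copies, deleting them and any $k-g$ of its other features leaves a solution of the old instance. So selection remains $NP$-hard and $W[2]$-hard when $\rho=0$.

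We know of no earlier learning guarantee in terms of $\alpha$ and $\beta$. For binary data with $(\alpha,\beta,e)=(1,0,0)$, the problem is distribution-free learning of $k$-juntas. There exhaustive search takes time $n^{O(k)}$, and Vardi [6] gives conditional lower bounds. Shah, Marchand and Corbeil [7] prove risk bounds for conjunctions of thresholded genes, while we impose no form on the classification rule. Froese et al. [8] use the gap between the largest and smallest distances to classify the complexity of an unlabelled selection problem.

The closest mathematical results come from coding theory. Codes of length $k$ and distance $k/2-O(\sqrt k)$ have polynomial size [9,10], and the same scale appears in Tietäväinen's bound on the covering radius [11]. The bound on code size accounts for the statistical side of the error-free case (see Theorem 3), but it does not locate the relevant features among $n$ candidates. Moreover, our classes need not be codes and may be exponentially large. The next section supplies the structure needed for efficient learning and for errors.

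## 3 Low-Degree Separation of Robust Feature Sets

For $T\subseteq\{1,\dots,k\}$ let $\chi_T(z)=\prod_{l\in T}z_l$. The *weight* of a multilinear polynomial is the sum of the absolute values of its coefficients. Given a pair $(A,B)$, a *labelled profile* is a random pair $(z,y)$ with $z\in A^e$ when $y=1$ and $z\in B^e$ when $y=-1$.

**Theorem 2.** *There is an integer $r=O(1+\rho)$, $r\ge1$, given explicitly by the parameters, with the following property. For every $(\alpha,\beta)$-pair and every labelled profile, some $T$ with $|T|\le r$ satisfies*

$$|\mathbb E\,y\chi_T(z)|\ge k^{-6r}.$$

By the minimax theorem, this says that some polynomial of degree at most $r$ and weight at most $1$ is at least $k^{-6r}$ on $A^e$ and at most $-k^{-6r}$ on $B^e$.

We need four lemmas. The first accounts for the term $s$ in $\rho$. It adapts Delsarte's annihilator polynomial [12].

**Lemma 1.** *Suppose that $A$ and $B$ have diameter at most $\alpha_0+\sigma$, where $\sigma\ge0$ is an integer. Then the property in Theorem 2 holds for $(A,B)$ with $r$ the least odd integer greater than $\sigma$.*

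*Proof.* We may assume $\sigma\le k$, so $r\le k+2$. Let

$$F(t)=\prod_{i=0}^{r-1}(\alpha-e+i-t).$$

For integers $t$ we have $F(t)\ge1$ if $t\le e$, $F(t)\ge0$ if $t\le\alpha-e+\sigma$, and $F(t)\le0$ if $t\ge\alpha-e$.

By Carathéodory's theorem, we can preserve all values $\mathbb E\,y\chi_T(z)$ with $|T|\le r$ while reducing the support to $N\le(k+1)^r+1$ points $(z_i,y_i)$, with probabilities $p_i$. Choose $x_i$ within distance $e$ of $z_i$, in $A$ or $B$ according to $y_i$.

If $y_i=y_j$, then $d(z_i,x_j)\le e+\alpha_0+\sigma=\alpha-e+\sigma$. Otherwise $d(z_i,x_j)\ge\alpha-e$. Every term of the following sum is therefore nonnegative, and

$$\sum_{i,j}p_ip_j\,y_iy_j\,F(d(z_i,x_j))\ \ge\ \sum_ip_i^2\ \ge\ 1/N.$$

Thus $|\mathbb E\,yF(d(z,x_j))|\ge1/N$ for some $j$. As a function of $z$, $F(d(z,x_j))$ is a product of $r$ affine functions of weight at most $2k+1$. One of its monomials consequently has correlation at least $N^{-1}(2k+1)^{-r}\ge(2k+2)^{-2r}\ge k^{-6r}$ with $y$, in absolute value. $\square$

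For a real random variable write $\|Z\|_{(p)}=(\mathbb E|Z|^p)^{1/p}$ and $Z_+=\max\{Z,0\}$. If $J$ is odd, then

$$\mathbb EZ^J\ge0\quad\Longrightarrow\quad\|Z\|_{(J)}\le2\|Z_+\|_{(J)}. \tag{3}$$

The next lemma is the rank argument behind the bounds of Welch [13] and Alon [14].

**Lemma 2.** *Let $(U,V)$ be a finitely supported random pair of vectors in $\mathbb R^D$ with $U\cdot V\ge\Delta>0$ always. Let $(U',V')$ be an independent copy. For integers $1\le j\le D$,*

$$\|U\cdot V'\|_{(2j)}\ge\Delta\sqrt{j/(6D)}.$$

*Proof.* Let $(U_i,V_i)$ have probability $p_i$. The matrix with entries $\sqrt{p_ip_{i'}}\,(U_i\cdot V_{i'})^j$ has trace at least $\Delta^j$ and rank at most $\binom{D+j-1}{j}\le(6D/j)^j$. The sum of its squared entries is $\mathbb E(U\cdot V')^{2j}$. For any real square matrix, this sum times the rank is at least the square of the trace. $\square$

Call random points $u,v\in Q$ *$r$-matched* if $\mathbb Ef(u)=\mathbb Ef(v)$ for every polynomial $f$ of degree at most $r$. This is bounded indistinguishability in the sense of [15]. The central lemma limits how well the two classes can be matched. Its proof shows that matching the means already confines most errors to one fixed set of about $2e$ coordinates. Lemma 2 is then applied to the other coordinates.

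**Lemma 3.** *Let $C_0=48\cdot492^2$. Suppose that $\max\{s,1\}\le\sigma\le\alpha_0/4$ and that $j$ is an integer with $1\le j\le k_0$. If $(A,B)$ is an $(\alpha,\beta)$-pair and $u\in A^e$, $v\in B^e$ are $(2j+1)$-matched, then*

$$j\le C_0\,k_0\sigma^2/\alpha_0^2.$$

*Proof.* Put $J=2j+1$, and take $u$ and $v$ independent. Choose $a=a(u)\in A$ and $b=b(v)\in B$ within distance $e$ of $u$ and $v$. Let $\bar a,\bar b$ be their means, and set

$$w=(\bar a-\bar b)/2,\qquad \mu=(\bar a+\bar b)/2,\qquad W=\sum_l|w_l|(1-|w_l|).$$

Both $\bar a$ and $\bar b$ are within $\ell_1$-distance $2e$ of $\mathbb Eu=\mathbb Ev$. Hence $\|w\|_1\le2e$.

If $\beta\ge\alpha$, both classes have diameter at most $\alpha_0+\sigma$ by (2). Every $x\in B$ then satisfies

$$-x\cdot w=\mathbb E\,d(x,a)-\mathbb E\,d(x,b)\ge2e-\sigma. \tag{4}$$

Likewise $x\cdot w\ge2e-\sigma$ for $x\in A$. Averaging gives $\|w\|_2^2\ge2e-\sigma$.

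If $\beta<\alpha$, then $s=k-2\alpha+2e$, so

$$x\cdot x'\le k-2\alpha\le\sigma-2e\qquad(x\in A,\ x'\in B). \tag{5}$$

Averaging gives $\|w\|_2^2\ge2e-\sigma+\|\mu\|_2^2$.

Since $W=\|w\|_1-\|w\|_2^2$, we obtain

$$W\le\sigma\ \text{ in both cases},\qquad W+\|\mu\|_2^2\le\sigma\ \text{ if }\beta<\alpha. \tag{6}$$

Let $G=\{l:|w_l|>1/2\}$ and let $H$ be its complement. Then

$$\sum_{l\in G}(1-|w_l|)\le2W,\qquad\sum_{l\in H}|w_l|\le2W,\qquad\sum_{l\in H}w_l^2\le W. \tag{7}$$

Therefore

$$2e-2\sigma\le\|w\|_2^2-W\le|G|\le\|w\|_1+2W\le2e+2\sigma.$$

In particular, $\alpha_0/2\le|H|\le2k_0-1$. We write $z_H$ for the restriction of $z$ to $H$.

It now suffices to find a random variable $Z$ with

$$\frac{\alpha_0}{2}\sqrt{\frac{j}{12k_0}}\ \le\ \|Z\|_{(2j)}\ \le\ \|Z\|_{(J)}\ \le\ 492\,\sigma. \tag{8}$$

*Claim (1).* Such a $Z$ exists if $\beta\ge\alpha$.

*Proof.* For $x\in B$, inequality (4) gives $\sum_l(|w_l|+x_lw_l)\le\sigma$. All terms are nonnegative, and each $l\in G$ with $x_lw_l>0$ contributes more than $1$. Let $x^*$ agree with $x$ on $H$ and equal $-\operatorname{sign}w_l$ at each $l\in G$. Then $d(x,x^*)\le\sigma$. Define

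$$K(z,x)=\alpha-e-\sigma-d(z,x^*).$$

For all $x\in B$, the triangle inequality gives

$$K(u,x)\le0,\qquad K(v,x)\ge-3\sigma,\qquad K(v,b)\ge\alpha_0-2\sigma\ge\alpha_0/2.$$

Let $b'$ be a copy of $b$ independent of $u,v$, and put $Z=K(v,b')$. Since $K$ is affine in $z$, matching gives $\mathbb EZ^J=\mathbb EK(u,b')^J\le0$. Applying (3) to $-Z$ yields $\|Z\|_{(J)}\le6\sigma$.

On the other hand, $K(z,x)$ is the inner product of a vector depending on $z$ with $(1,x_H)$, which has at most $2k_0$ coordinates. Lemma 2, with $D=2k_0$ and $\Delta=\alpha_0/2$, gives the first inequality of (8).

*Claim (2).* Such a $Z$ exists if $\beta<\alpha$.

*Proof.* Put $Z=u_H\cdot v_H$ and $\Lambda=\|Z\|_{(J)}$. For $i\le J$, matching gives a common moment tensor $M_i=\mathbb E\,u_H^{\otimes i}=\mathbb E\,v_H^{\otimes i}$, and

$$0\le\|M_i\|_2^2=\mathbb EZ^i\le\Lambda^i. \tag{9}$$

In particular, $\mathbb EZ^{2j}$ does not change if $u$ is replaced by an independent copy of $v$. Lemma 2 with $U=V=v_H$ gives the first inequality of (8).

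For the last inequality, we first count the errors in $H$. Let $E$ be the set of coordinates where $u$ and $a$ differ. By (5) and $|E|\le e$,

$$u\cdot\bar b\ \le\ \sigma-2e+2\sum_{l\in E}|\bar b_l|\ \le\ \sigma-2\sum_{l\in E\cap H}(1-|\bar b_l|).$$

Since $\bar b=\mu-w$, we have $2(1-|\bar b_l|)\ge1-2|w_l|-\mu_l^2$. By (6) and (7), the sum of $2|w_l|+\mu_l^2$ over $H$ is at most $4\sigma$. The same argument applies to $v$, so

$$d(u_H,a_H)\le g(u),\qquad d(v_H,b_H)\le g'(v),$$

where $g(z)=5\sigma-z\cdot\bar b$ and $g'(z)=5\sigma-z\cdot\bar a$. Thus $g(u)$ and $g'(v)$ are nonnegative. Also $a_H\cdot b_H\le a\cdot b+|G|\le3\sigma$, whence

$$Z\le3\sigma+2g(u)+2g'(v). \tag{10}$$

Next we bound the moments of $g(u)$. We have $|\mu_l|+|w_l|=\max\{|\bar a_l|,|\bar b_l|\}\le1$, so (7) gives $\sum_{l\in G}|\mu_l|\le2\sigma$. Hence

$$g(v)\le g(v)+g'(v)=10\sigma-2v\cdot\mu\le14\sigma-2v_H\cdot\mu_H.$$

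By Cauchy–Schwarz, (6) and (9),

$$|\mathbb E(v_H\cdot\mu_H)^i|=|\langle M_i,\mu_H^{\otimes i}\rangle|\le(\sigma\Lambda)^{i/2}\qquad(i\le J).$$

Now use matching, the monotonicity of odd powers, and the binomial theorem:

$$\mathbb E\,g(u)^J=\mathbb E\,g(v)^J\le\mathbb E(14\sigma-2v_H\cdot\mu_H)^J\le\bigl(14\sigma+2\sqrt{\sigma\Lambda}\bigr)^J.$$

Thus $\|g(u)\|_{(J)}\le14\sigma+2\sqrt{\sigma\Lambda}$, and the same holds for $g'(v)$ by symmetry. By (3), (9) and (10),

$$\Lambda\le118\sigma+16\sqrt{\sigma\Lambda}\le246\sigma+\Lambda/2.$$

So $\Lambda\le492\sigma$. This proves the claim and the lemma. $\square$

For learning we must also exclude approximate matching. A few additional errors turn an approximate match into an exact one.

**Lemma 4.** *Let $u\in A^e$ and $v\in B^e$ be random points with $|\mathbb E\chi_T(u)-\mathbb E\chi_T(v)|\le(k+1)^{-2r}$ for all $|T|\le r$. Then there are $r$-matched random points in $A^{e+r}$ and $B^{e+r}$.*

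*Proof.* Let $\mathcal R$ be the family of sets of at most $r$ coordinates, and let $N=|\mathcal R|\le(k+1)^r$. Write $z^R$ for $z$ with the coordinates in $R$ flipped. For polynomials of degree at most $r$ define

$$\mathcal Lf=\mathbb Ef(v^R)-\mathbb Ef(u^R),$$

where $R\in\mathcal R$ is uniform and independent of $u,v$. Then $\mathcal L1=0$ and $|\mathcal L\chi_T|\le N^{-2}$.

Fix $z\in Q$. Möbius inversion gives, for every such polynomial and every $x\in Q$,

$$f(x)=\sum_{S\in\mathcal R}\Bigl(\prod_{l\in S}\frac{1-z_lx_l}{2}\Bigr)\sum_{R\subseteq S}(-1)^{|S\setminus R|}f(z^R).$$

Each product has weight $1$. Applying $\mathcal L$ therefore gives $\mathcal Lf=\sum_{R\in\mathcal R}c_{z,R}f(z^R)$, with coefficients independent of $f$ and $|c_{z,R}|\le1/N$. Taking $f=1$ shows that they sum to zero.

Define $u'$ as follows: given $u=z$, output $z^R$ with probability $1/N+c_{z,R}$. Then $u'\in A^{e+r}$ and $\mathbb Ef(u')=\mathbb Ef(u^R)+\mathcal Lf=\mathbb Ef(v^R)$. $\square$

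*Proof of Theorem 2.* If only one label occurs, take $T=\emptyset$. Otherwise $A$ and $B$ are nonempty. Put

$$\sigma=\max\{s,1\},\qquad\xi=k_0\sigma^2/\alpha_0^2,\qquad C_1=196\,C_0.$$

Note that $\min\{\sigma,\xi\}\le1+\rho$.

Suppose first that $\sigma\le C_1\xi$, so $\sigma=O(1+\rho)$. If $\beta\ge\alpha$, apply Lemma 1. If $\beta<\alpha$, then $k_0=2\alpha_0+s$. Either $\alpha_0\le\sigma$, or $k_0\le3\alpha_0$ and $\alpha_0^2\le C_1k_0\sigma\le3C_1\alpha_0\sigma$. In both events $\alpha_0=O(\sigma)$. The three distances among any three points of $Q$ sum to at most $2k$, so each class has diameter at most $2(k-\alpha)\le2\alpha_0+2\sigma$. Apply Lemma 1 with $\alpha_0+2\sigma$ in place of $\sigma$.

Suppose now that $C_1\xi<\sigma$. Then $\sigma<\alpha_0^2/(C_1k_0)\le\alpha_0/C_1$. Let $j=\lfloor C_1\xi\rfloor+1\le\sigma$ and $r=2j+1$. Thus $r\le3\sigma$ and $r=O(1+\rho)$.

Assume that all correlations with $|T|\le r$ are smaller than $k^{-6r}$ in absolute value. Let $u,v$ have the distributions of $z$ given $y=1$ and $y=-1$. The identity

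$$2\,\mathbb E\,y\chi_T(z)=\mathbb E\chi_T(u)-\mathbb E\chi_T(v)+(\mathbb Ey)\bigl(\mathbb E\chi_T(u)+\mathbb E\chi_T(v)\bigr)$$

gives $|\mathbb E\chi_T(u)-\mathbb E\chi_T(v)|\le4k^{-6r}\le(k+1)^{-2r}$. Lemma 4 provides $r$-matched points with $e+r$ errors.

Replacing $e$ by $e+r$ changes the parameters to $\alpha_0'\ge\alpha_0/2$, $k_0'\le k_0$ and $s'\le7\sigma$. We have $7\sigma\le\alpha_0'/4$ and $j\le\alpha_0'\le k_0'$. Lemma 3 then gives

$$j\le C_0\,k_0(7\sigma)^2/(\alpha_0/2)^2=C_1\xi,$$

contrary to the choice of $j$. $\square$

## 4 Learning with Unknown Features and Thresholds

Polynomials of low degree and weight are a standard route to learning with many irrelevant features; see [16]. Here the thresholds are unknown as well. Trying all $r$-tuples of sample values would put $r$ in the exponent of the sample size. We avoid this with the interval decomposition used in range trees.

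We use two published facts.

- If each round of AdaBoost receives a $\pm1$-valued classifier whose weighted correlation with the labels is at least $\eta$, then the weighted majority after $t$ rounds has training error at most $\exp(-t\eta^2/2)$ [17].
- Let a class of classifiers induce at most $\Pi$ labellings on any $2m$ points, where $m\ge8/\varepsilon$. The probability that some member has error above $\varepsilon$ and yet fits $m$ independent examples is at most $2\Pi\,2^{-\varepsilon m/2}$ [18].

*Proof of Theorem 1(a).* Take $r$ from Theorem 2, and note that $r=O(k)$. Draw $m$ examples and put

$$L=\lceil\log m\rceil+1,\qquad\eta=k^{-6r}L^{-r},\qquad t=\lceil2\eta^{-2}\ln m\rceil+1.$$

For each feature, build a balanced binary tree on its sorted distinct sample values. Each node defines a *basic interval*, from the least to the greatest value below it. A *basic box* restricts at most $r$ features to basic intervals; in particular, $\mathbb R^n$ is a basic box. For a box $X$, let $h_X$ be $1$ on $X$ and $-1$ elsewhere. The learner proceeds as follows.

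1. Run AdaBoost for $t$ rounds. In each round use a classifier $\pm h_X$, with $X$ a basic box, of largest weighted correlation.
2. Output the weighted majority.

*Claim (1).* The output fits all $m$ examples.

*Proof.* Let $\varphi$ be the unknown signature. The weights of any round define a labelled profile. By Theorem 2, some $\chi_T\circ\varphi$ with $|T|\le r$ has correlation at least $k^{-6r}$ in absolute value.

Given a threshold, take a leaf next to it together with the siblings along its path to the root. These at most $L$ basic intervals partition the sample values, and each lies on one side of the threshold. On the sample, $\chi_T\circ\varphi$ is therefore a signed sum of at most $L^r$ indicators of basic boxes. One such indicator has correlation at least $\eta$ in absolute value. Since $\mathbf 1_X=(h_X+h_{\mathbb R^n})/2$, the classifier chosen in that round has correlation at least $\eta$. The final training error is thus below $1/m$.

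*Claim (2).* A sample of size $m=k^{O(r)}(\varepsilon^{-1}\log(n/\delta))^2$ suffices.

*Proof.* Boxes that restrict at most $r$ features to arbitrary intervals induce $(nm)^{O(r)}$ labellings on $2m$ points. For $t$ fixed boxes, weighted majorities induce $m^{O(t)}$ labellings. Hence

$$\log\Pi=O(tr\log(nm))\le k^{O(r)}L^{2r+2}\log n\le k^{O(r)}\sqrt m\,\log n.$$

The last step uses $L^{2r+2}\le(O(r))^{2r+2}\sqrt m$. For the stated $m$ we obtain $2\Pi\,2^{-\varepsilon m/2}\le\delta$.

Finally, each example lies in at most $(nL+1)^r$ basic boxes. A round can be carried out by adding its signed weight to each of them. Boxes containing no example can be ignored, since on the sample they give the classifier $-h_{\mathbb R^n}$. The total time is $n^{O(r)}m^{O(1)}$, which has the stated form because $k\le n$. $\square$

The output reads at most $tr=(k\log m)^{O(1+\rho)}$ features.

There is also a guarantee for feature sets found by any other method, such as the evolutionary search of [1]. It needs no admissibility assumption. Let $N^*$ be the largest size of a subset of $Q$ whose pairwise distances all lie in $[\alpha,k-\beta]$.

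Suppose that a signature maps the two classes of the sample to an $(\alpha,\beta)$-pair. Lower each threshold to the largest sample value not exceeding it, or to $-\infty$ if there is none; this preserves the sample profiles. In each class keep a maximal set of profiles at mutual distance at least $\alpha$. Classify a new example by the nearest kept profile. This is the condensing rule of [19], and its analysis is the compression argument of [20].

**Theorem 3.** *Let $P$ be any distribution and let $m>k+2N^*$. With probability at least $1-\delta$, every classifier obtained in this way from $m$ examples has error at most*

$$\frac{k\ln n+(k+2N^*)\ln(m+1)+\ln(1/\delta)}{m-k-2N^*}.$$

*Moreover, $N^*\le k^{O(1+\rho)}$, with $\rho$ evaluated at $e=0$.*

*Proof.* At most $N^*$ profiles are kept per class. Each sample profile is at distance less than $\alpha$ from a kept profile of its own class, and at least $\alpha$ from those of the other. So the classifier fits the sample.

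With a fixed rule for ties, it is described by $k$ features and at most $k+2N^*$ indices of examples. There are at most $n^k(m+1)^{k+2N^*}$ descriptions. Fix one, and condition on the examples it names. If its error exceeds $\varepsilon$, it fits the others with probability at most $\exp(-\varepsilon(m-k-2N^*))$. A union bound proves the first statement.

Every partition of a set attaining $N^*$ is an $(\alpha,\beta)$-pair. By Theorem 2, polynomials of degree at most $r$ realize all sign patterns on that set. Its size is therefore at most their dimension, which is at most $(k+1)^r$. $\square$

## 5 Lower Bounds from Nearly Equidistant Codes

A code with all distances in $[\alpha_0,\alpha_0+s]$ can be labelled arbitrarily and still yield admissible data. We construct large codes of this kind from two classical sources, random linear codes and duals of BCH codes [21]. For the latter we use the Weil–Carlitz–Uchiyama bound: if $f\in\mathbb F_{2^i}[X]$ has odd degree and $\mathrm{Tr}$ is the trace to $\mathbb F_2$, then

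$$\Bigl|\sum_{\omega\in\mathbb F_{2^i}}(-1)^{\mathrm{Tr}f(\omega)}\Bigr|\le(\deg f-1)\,2^{i/2}. \tag{11}$$

**Lemma 5.** *There is a constant $c>0$ with the following property. Suppose $h=\lfloor c\lambda\rfloor\ge3$, and put $r_0=\lfloor(h-3)/\log(k+1)\rfloor$. Then there are $\nu\ge1$ and $q=2^\kappa\ge2$ with $\nu q\le k_0$, and linear maps $\Psi_1,\dots,\Psi_\nu:\mathbb F_2^h\to\mathbb F_2^\kappa$ and $\Psi_0:\mathbb F_2^h\to\mathbb F_2$, such that:*

*(i) for all $x\ne0$, $\ \alpha_0\le2\,|\{i\ge1:\Psi_ix\ne0\}|\le\alpha_0+s$;*

*(ii) for uniform $x$, the bit $\Psi_0x$ and any at most $r_0$ of the other values $\Psi_ix$ are independent and uniform.*

*Proof.* Let $M=\lfloor\alpha_0+s/2\rfloor$. By (2), $M\le k_0/2$. We choose the maps at random, with $\Psi_0$ uniform and independent of the others.

Property (ii) fails only if some nonempty sum of linear functionals vanishes, where the sum may include $\Psi_0$ and includes terms $\psi_i\circ\Psi_i$, with $\psi_i\neq0$, for at most $r_0$ distinct indices $i\ge1$. There are at most $2(k+1)^{r_0}\le2^{h-2}$ such sums. In both constructions each sum will be a uniformly random functional on $\mathbb F_2^h$. So (ii) fails with probability at most $1/4$, and it suffices that (i) fail with probability at most $1/2$.

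*Case $\lambda=\rho$.* Let $q$ be the largest power of two not exceeding $k_0/M$, and let $\nu=\lfloor M/(2-2/q)\rfloor\le M$. Choose the $\Psi_i$ independently and uniformly. The sums above are then uniform.

Fix $x\ne0$. The number $Y$ of indices $i\ge1$ with $\Psi_ix=0$ is binomial, with mean $\nu/q\le2M^2/k_0$. The mean of $2(\nu-Y)$ is within $3$ of $\alpha_0+s/2$. For small $c$ we have $s\ge\rho\ge3/c\ge12$, so (i) holds at $x$ whenever $|Y-\mathbb EY|\le s/8$. By Bernstein's inequality, it fails with probability at most

$$2\exp\bigl(-\Omega(\min\{s,\ k_0s^2/M^2\})\bigr)\le2\exp(-\Omega(\rho)).$$

For the last step, either $s\le2\alpha_0$ and $M\le2\alpha_0$, or $M\le s$ and $k_0s^2/M^2\ge k_0\ge s$. A union bound over at most $2^{c\rho}$ vectors completes this case when $c$ is small enough.

*Case $\lambda=(s/\sqrt k)\log k$ and $s\ge128\sqrt k$.* Let $q=2$ and $t=\lfloor s/(16\sqrt k)\rfloor\ge8$. For $c\le1/128$ we have $h\le(t\log k)/4$, and hence $r_0\le t$. Let $I$ be the set of exponents $i$ in the binary expansion of $M$ with $2^i\ge\sqrt k$.

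For each $i\in I$, choose independently a uniform $\mathbb F_2$-linear map $x\mapsto f_{i,x}$ from $\mathbb F_2^h$ to the $\mathbb F_{2^i}$-span of $X,X^3,\dots,X^{2t-1}$. The maps $\Psi_1,\dots,\Psi_\nu$ are

$$x\mapsto\mathrm{Tr}f_{i,x}(\omega),\qquad i\in I,\quad\omega\in\mathbb F_{2^i}\setminus\{0\}.$$

Their number is $\nu\le M$.

Each span has binary dimension $it\ge(t\log k)/2$. So all maps $x\mapsto f_{i,x}$ are injective, except with probability at most $k^{-t/4}\log k\le1/4$. In that event, (11) shows that for $x\ne0$ the doubled count in (i) differs from $\sum_{i\in I}2^i$ by at most $2t\sum_{i\in I}2^{i/2}\le5t\sqrt k$. Also, $\sum_{i\in I}2^i$ is within $2\sqrt k+1/2$ of $\alpha_0+s/2$. The total deviation is at most $8t\sqrt k\le s/2$, which proves (i).

To check uniformity of the sums, let $S$ be a nonempty set of at most $t$ nonzero elements of $\mathbb F_{2^i}$. If $f\mapsto\sum_{\omega\in S}\mathrm{Tr}f(\omega)$ vanished on the span, the power sums of $S$ would vanish for all odd exponents below $2t$. By squaring, they would vanish for all exponents $1,\dots,2t$, contradicting the Vandermonde determinant. So this functional is nonzero, and its composition with the random map is uniform. $\square$

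*Proof of Theorem 1(b).* If $h<3$ the bound is below $1$, and at least one example is needed. Otherwise apply Lemma 5. Encode each $\Psi_ix$, $i\ge1$, as a block of $q$ entries, with $1$ at position $\Psi_ix$ and $-1$ elsewhere. Pad with $-1$ to obtain a word $\Gamma(x)$ of length $k_0$. By (i), words of distinct vectors are at distance between $\alpha_0$ and $\alpha_0+s$.

Let $z(x)\in Q$ consist of $e$ entries $1$, then $e$ entries $-1$, then $\Gamma(x)$. Take any labelling $y(x)$. The point $z(x)$ is at distance $e$ from the point consisting of $2e$ copies of $y(x)$ followed by $\Gamma(x)$. The latter points form an $(\alpha,\beta)$-pair: distances between classes are at least $2e+\alpha_0=\alpha$, and distances within a class are at most $\alpha_0+s\le k-\beta$.

The uniform distribution on the $2^h$ points $z(x)$ is thus admissible for every labelling, with all thresholds $0$. For $n>k$, add constant features. Under a uniformly random labelling, a learner with at most $2^{h-1}$ examples has expected error at least $1/4$. A successful learner has expected error at most $1/5$. It therefore needs more than $2^{h-1}\ge2^{c\lambda-2}$ examples. $\square$

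The exponent of $n$ in Theorem 1(a) grows with $\rho$, and one may hope for a running time $f(k)n^{O(1)}$ instead. We exclude this for statistical query learners [22]. Such a learner sees $P$ only by asking for expectations of functions with values in $[-1,1]$, and each answer may be off by a tolerance $\tau$. The proof uses the orthogonality method of [23] and the polynomial designs of [24].

**Theorem 4.** *Let $n\ge4k^2$, $0<\tau\le1/2$ and $\varepsilon=\delta=1/10$. If a learner solves SIGNATURE LEARNING on binary data with $N$ statistical queries of tolerance $\tau$, then*

$$\frac{N+1}{\tau^2}\ \ge\ 2^{-k-2}\Bigl(\frac n{4k}\Bigr)^{(c\lambda-4)/\log(k+1)}.$$

*Proof.* The statement is trivial if $h<3$, so we use Lemma 5. Choose a prime $p$ with $n/(4k)<p\le n/(2k)$. Form $\nu$ groups, each with $p$ blocks indexed by $\mathbb F_p$. Every block encodes an element of $\mathbb F_2^\kappa$ as above. At least $k$ of the $n$ features remain. We make them constant, with values that supply the constant coordinates of $z(x)$.

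Let $P_0$ make all blocks and the label independent and uniform. For each polynomial $\pi$ over $\mathbb F_p$ of degree at most $r_0$, define $P_\pi$ as follows. Choose $x$ uniformly, put $\Psi_ix$ in block $\pi(i)$ of group $i$, and use the label $(-1)^{\Psi_0x}$. Fill the other blocks independently and uniformly. Each $P_\pi$ is admissible by the preceding proof.

The density $f_\pi$ of $P_\pi$ with respect to $P_0$ depends only on the label and the selected blocks. It is at most $2q^\nu\le2^{k+1}$. Since $p>\nu$, distinct $\pi,\pi'$ select at most $r_0$ common blocks. Given these blocks and the label, $f_\pi$ and $f_{\pi'}$ are independent under $P_0$, and each has mean $1$ by (ii). The functions $f_\pi-1$ are therefore orthogonal, with squared norm at most $2^{k+1}$. For every query $\psi$, Bessel's inequality gives

$$\sum_\pi(\mathbb E_{P_\pi}\psi-\mathbb E_{P_0}\psi)^2\le2^{k+1}.$$

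Answer each query by $\mathbb E_{P_0}\psi$ whenever this is within tolerance, and exactly otherwise. Fix the learner's random choices so that it succeeds for at least half of the $p^{r_0+1}$ polynomials.

Consider the run in which all answers are $\mathbb E_{P_0}\psi$. Append one more query, the product of the label and the output classifier. Its mean is $0$ under $P_0$, and at least $4/5$ under any $P_\pi$ for which that classifier has error at most $1/10$. For every successful $\pi$, one of these $N+1$ queries thus has expectations differing by more than $\tau$. Each query accounts for at most $2^{k+1}/\tau^2$ polynomials. Hence $(N+1)2^{k+1}/\tau^2\ge p^{r_0+1}/2$. The result follows since $r_0+1\ge(c\lambda-4)/\log(k+1)$. $\square$

## 6 Conclusions

For two classes and $\alpha-2e=\Omega(k)$, robust feature sets permit polynomial-time learning exactly when their slack is at most $O(\sqrt k)$. Below this threshold the hardness of selection does not obstruct prediction. Above it, polynomially many examples carry too little information in the worst case. For all parameters, $\rho$ determines the logarithm of the sample complexity at $n=k$ and $\varepsilon=\delta=1/10$ up to a factor $O(\log k)$ and an additive $O(\log k)$.

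The gene subsets reported in [1] have negative slack at $e=0$. For example, $\alpha=\beta=300$ gave subsets of about $360$ genes. At these values Lemma 1 guarantees linear separation with up to $120$ errors per profile, while the classes stay disjoint up to $149$. Our other constants are far from optimized, and the error bounds say nothing about a dataset of eight samples.

Three questions remain. The first is the logarithmic gap. For $e=0$ it is a question about codes, since Theorem 3 and the labelling argument of Sect. 5 place the sample complexity between $N^*/2$ and $N^*+k\log n$, up to logarithmic factors. The second is whether Corollary 1 extends to sublinear redundancy, with the condition $\rho=O(1)$. The third is the question in [1] about fixed-parameter tractable cases of THRESHOLD SELECTION itself, which our learner bypasses and does not settle.

## References

1. Cotta, C., Sloper, C., Moscato, P.: Evolutionary search of thresholds for robust feature set selection: Application to the analysis of microarray data. In: Applications of Evolutionary Computing. LNCS 3005, Springer (2004) 21–30
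2. Davies, S., Russell, S.: NP-completeness of searches for smallest possible feature sets. In: AAAI Symposium on Intelligent Relevance, AAAI Press (1994)
3. Cotta, C., Moscato, P.: The $k$-Feature Set problem is $W[2]$-complete. Journal of Computer and System Sciences **67** (2003) 686–690
4. Naeni, L.M., Salehipour, A.: Heuristic solutions for the $(\alpha,\beta)$-$k$ feature set problem. In: International Conference on Optimization and Learning (2019)
5. Valiant, L.G.: A theory of the learnable. Communications of the ACM **27** (1984) 1134–1142
6. Vardi, G.: Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514 (2026)
7. Shah, M., Marchand, M., Corbeil, J.: Feature selection with conjunctions of decision stumps and learning from microarray data. arXiv:1005.0530 (2010)
8. Froese, V., van Bevern, R., Niedermeier, R., Sorge, M.: Exploiting hidden structure in selecting dimensions that distinguish vectors. arXiv:1512.01150 (2015)
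9. Barg, A., Nogin, D.: Spectral approach to linear programming bounds on codes. Problems of Information Transmission **42** (2006) 77–89
10. Pang, J.C.J., Mahdavifar, H., Pradhan, S.S.: New bounds on the size of binary codes with large minimum distance. arXiv:2202.03472 (2022)
11. Tietäväinen, A.: An upper bound on the covering radius as a function of the dual distance. IEEE Transactions on Information Theory **36** (1990) 1472–1474
12. Delsarte, P.: Four fundamental parameters of a code and their combinatorial significance. Information and Control **23** (1973) 407–438
13. Welch, L.R.: Lower bounds on the maximum cross correlation of signals. IEEE Transactions on Information Theory **20** (1974) 397–399
14. Alon, N.: Perturbed identity matrices have high rank: Proof and applications. Combinatorics, Probability and Computing **18** (2009) 3–15
15. Bogdanov, A., Ishai, Y., Viola, E., Williamson, C.: Bounded indistinguishability and the complexity of recovering secrets. In: CRYPTO (2016)
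16. Klivans, A.R., Servedio, R.A.: Toward attribute efficient learning of decision lists and parities. Journal of Machine Learning Research **7** (2006) 587–602
17. Freund, Y., Schapire, R.E.: A decision-theoretic generalization of on-line learning and an application to boosting. Journal of Computer and System Sciences **55** (1997) 119–139
18. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. Journal of the ACM **36** (1989) 929–965
19. Gottlieb, L.A., Kontorovich, A., Nisnevitch, P.: Near-optimal sample compression for nearest neighbors. In: Advances in Neural Information Processing Systems 27 (2014)
20. Littlestone, N., Warmuth, M.K.: Relating data compression and learnability. Technical report, University of California, Santa Cruz (1986)
21. MacWilliams, F.J., Sloane, N.J.A.: The Theory of Error-Correcting Codes. North-Holland (1977)
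22. Kearns, M.: Efficient noise-tolerant learning from statistical queries. Journal of the ACM **45** (1998) 983–1006
23. Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S.: Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In: STOC (1994) 253–262
24. Nisan, N., Wigderson, A.: Hardness vs randomness. Journal of Computer and System Sciences **49** (1994) 149–167
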